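\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pb}{\overline{\Phi}}

\title{The Benjamini-Hochberg Procedure for Multivariate Hypothesis Testing under Arbitrary Gaussian Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Benjamini-Hochberg (BH) procedure was long believed to control the false discovery rate (FDR) for two-sided Gaussian tests with any correlation structure. This was recently disproved for univariate $z$-values. We show that it becomes true, asymptotically, for multivariate $z$-values. Suppose that each of $n$ hypotheses is tested by applying the $\chi^2$ test or Fisher's combination test to a $d$-variate $z$-value. Once $d$ exceeds a fixed power of $\log n$, the unmodified BH procedure has FDR at most $\pi_0q+o(1)$ at every prescribed level $q\le1/2$, uniformly over all means and all Gaussian dependence among hypotheses. For $\chi^2$ tests the conclusion fails when $d=o(\log n)$. The main tool is a new anti-concentration inequality, which shows that the BH rejection set of a nonnegatively correlated Gaussian vector is stable under small perturbations, however strong the correlations. The inequality also shows that, for sums of many independent non-Gaussian vectors, nonnegative correlation can replace positive regression dependence.
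\end{abstract}

\section{Introduction}\label{sec:intro}

Large testing problems often come with a vector of evidence for each hypothesis. A gene is assayed on several platforms, a variant is tested against many traits, and a pathway is represented by all of its genes. The usual analysis reduces each vector to a $p$-value and applies the procedure of Benjamini and Hochberg \cite{BH95} (BH) at a level $q$. If the procedure makes $R$ rejections, of which $V$ are false, its false discovery proportion is $\FDP=V/(R\vee1)$ and its false discovery rate is $\FDR=\EE[\FDP]$. For $n$ independent tests, $\FDR=\pi_0q$, where $\pi_0$ is the proportion of true null hypotheses.

Alishahi, Ehyaei and Shojaie \cite{AES16} formulated this problem in terms of nested rejection regions for $d$-variate $z$-values, and asked what can be guaranteed when $d$ is large. Their analysis assumes that the null $z$-values are independent, and they leave the effect of dependence among hypotheses as an open problem. Later multivariate methods \cite{BONuS,Ada24} likewise require independent or exchangeable nulls. Yet genes are co-expressed and pathways overlap, so dependence among hypotheses is typically strong and unknown.

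Benjamini and Yekutieli \cite{BY01} proved that $\FDR\le\pi_0q$ under positive regression dependence, which covers one-sided Gaussian tests with nonnegative correlations. Under general dependence their bound is larger by a factor of about $\log n$. It was widely conjectured that two-sided Gaussian tests need no correction \cite{B10}. Dobriban \cite{D26} refuted this for $d=1$, and Lei \cite{L26} showed that it fails at every level. For $\chi^2$ tests under arbitrary Gaussian dependence, the best bound we know is due to Wei \cite[Theorem 3.5]{W26}: $\FDR\le u\{1+\log(1/u)\}$ when $u=e\pi_0q<1$. This bound is about $0.41$ when $\pi_0q=0.05$, and it does not improve with $d$. Adjusted procedures with exact control are available when the dependence is known \cite{FL22,SZ25}.

We prove that dimension itself protects the BH procedure. Let $Z_i\sim N(\mu_i,I_d)$, $i=1,\dots,n$, be jointly Gaussian with arbitrary cross-covariances, and test $\mu_i=0$ by the $\chi^2$ test or by Fisher's combination of two-sided $p$-values. Our main result, Theorem~\ref{thm:main}, gives
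\begin{equation}\label{eq:intro}
\FDR\le\pi_0q+C\{\log(end/q)\}^{C}d^{-1/400}\qquad\text{for every }q\le1/2,
\end{equation}
with an absolute constant $C$. The procedure is not modified, and nothing is assumed about the number or strength of the signals. The leading term is exact, since it is attained under independence. The exponents are not optimized, but a condition relating $d$ to $\log n$ is necessary (Theorem~\ref{thm:lower}).

There is a simple reason to expect \eqref{eq:intro}. Even functions of centered Gaussian variables are nonnegatively correlated, and sums of many of them are nearly Gaussian. The combined statistics are therefore close to the setting of \cite{BY01}. The obstacle is that BH is discontinuous. If the empirical distribution of the $p$-values barely touches the BH line, an arbitrarily small perturbation can remove all discoveries. Asymptotic analyses of BH usually exclude this through weak dependence or conditions on a limiting crossing \cite{STS04,KO21}. One can instead average over the level, as in the proof of \cite[Theorem 3.4]{W26}. In the presence of signals, however, averaging leaves exceptional levels that depend on the unknown distribution, and so says nothing about the level actually used.

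Our main technical contribution, Theorem~\ref{thm:stab}, is that nonnegatively correlated Gaussian vectors have no exceptional levels. It does for the BH rejection set what the anti-concentration inequalities of Nazarov \cite{N03} and Chernozhukov, Chetverikov and Kato \cite{CCK15} do for the maximum. The passage from anti-concentration to Gaussian approximation then follows the smoothing strategy developed for maxima in \cite{CCK13,K19}.

Section~\ref{sec:stab} proves the stability theorem. Section~\ref{sec:approx} derives FDR control for approximately Gaussian statistics. Section~\ref{sec:multi} treats multivariate $z$-values and shows that the dimension must grow with $n$. Section~\ref{sec:disc} discusses what remains open.

\section{A Stability Theorem for the BH Procedure}\label{sec:stab}

Throughout, $0<q\le1/2$ and $L=\log(en/q)$. The letter $C$ denotes constants that may change from line to line; they are absolute unless stated otherwise. Let $\phi$ and $\Pb$ be the standard normal density and survival function. The hazard $h=\phi/\Pb$ is increasing, and for $y\ge0$ it satisfies \cite{S53}
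\begin{equation}\label{eq:haz}
h(y)>\tfrac34,\qquad y<h(y)<y+1,\qquad \tfrac12<h'(y)=h(y)\{h(y)-y\}<1 .
\end{equation}

For $x\in\RR^n$, define
\[
N(y;x)=\#\{j:x_j\ge y\},\qquad K(y)=n\Pb(y)/q .
\]
For real $k\in(0,n]$ let $c_k=K^{-1}(k)\ge0$, and put $c_0=\infty$. The BH procedure with $p$-values $\Pb(x_j)$ makes
\[
R(x)=\max\{k\in\{0,\dots,n\}:N(c_k;x)\ge k\}
\]
rejections, namely those $j$ with $x_j\ge\hat c(x):=c_{R(x)}$. The rejection set grows when coordinates of $x$ increase. Moreover,
\begin{equation}\label{eq:self}
N(y;x)\ge K(y)\quad\Longrightarrow\quad\text{every $j$ with $x_j\ge y$ is rejected.}
\end{equation}
Indeed, $k=N(y;x)$ then satisfies $c_k\le y$, so $R(x)\ge k$. In particular, $N(y;x)\le\max\{R(x),K(y)\}$ for all $y$.

\begin{theorem}\label{thm:stab}
Let $X\sim N(m,\Gamma)$, where $m\in\RR^n$ and $\Gamma$ is a possibly singular correlation matrix with nonnegative entries. For every $\epsilon>0$,
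\[
\EE\left[\frac{R(X)-R(X-\epsilon\one)}{R(X)\vee1}\right]\le CL^C\epsilon^{1/10}.
\]
\end{theorem}

The sign condition cannot be dropped. Let $\Pb(c)=q/2$, take $n/2$ means equally spaced in $[c-1/h(c),\,c+1/h(c)]$, and let $X$ consist of the pairs $m_j\pm G$ for one standard normal $G$. For all sufficiently small $|G|$, the count $N(y;X)$ follows the tangent to $K$ at $c$, up to rounding, and has no other crossing. Hence $R(X-n^{-1/2}\one)=0$ and $R(X+n^{-1/2}\one)\ge n/2$ with probability bounded away from zero.

The proof looks at the statistics just above the cutoff. Those that are weakly correlated with the other discoveries are too few, on average, to keep $N$ tangent to $K$. A tangency must therefore involve strongly correlated statistics. These can be pushed upward together at little cost in probability, and doing so destroys the tangency.

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
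We may assume $\epsilon\le(C_0L)^{-C_0}$ for a large constant $C_0$, since otherwise the bound is trivial. Put $\kappa=\epsilon^{1/10}$. For real $k\in[1,n]$, define
\[
B=\{x:R(x)\ge(1+\kappa)k\}\cup\{x:R(x-\epsilon\one)\ge(1-\kappa)k\},\qquad F=\{x:R(x)\ge k\}\setminus B .
\]
The set $B$ is increasing. Let $k$ run over the at most $CL/\kappa$ powers of $1+\kappa$ in $[1,n]$. Outside the corresponding sets $F$, the ratio in the theorem is at most $2\kappa$. Writing $\PP(F)$ for $\PP(X\in F)$, it thus suffices to prove, for a fixed $k$, that
\begin{equation}\label{eq:goal}
\PP(F)\le CL^C\epsilon^{1/5}.
\end{equation}

Set
\[
c=c_k,\qquad\eta=h(c),\qquad\beta=\frac1{40\eta^2},\qquad\Delta=\frac{2\epsilon}\beta,\qquad\lambda=\epsilon^{4/5}.
\]
Since $3/4\le\eta\le C\sqrt L$, our assumption on $\epsilon$ gives
\begin{equation}\label{eq:small}
\eta\Delta\le\kappa\le\beta/6,\qquad\eta\Delta/\lambda\le1/12 .
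\end{equation}
On $F$ we have $\int_{\hat c}^{c}h=\log(R/k)\in[0,\kappa]$, and so $c-2\kappa\le\hat c\le c$.

Let $b(y)=1/(1+e^{-y})$, and define
\[
v_j(x)=\frac{b(2\eta(x_j-c))}{\sum_l b(2\eta(x_l-c))},\qquad g(x)=\Gamma v(x),\qquad w_j(x)=\frac{\lambda\,v_j(x)}{\lambda+g_j(x)} .
\]
Thus $g_j\in(0,1]$ is a smoothed average of the correlations between $X_j$ and the rejected statistics. Since $0<(\log b)'<1$,
\begin{equation}\label{eq:lip}
\|\nabla\log v_j\|_1\le4\eta,\qquad\|\nabla\log g_j\|_1\le4\eta,\qquad\|\nabla\log w_j\|_1\le8\eta .
\end{equation}
For $x\in F$ and $s\ge0$, \eqref{eq:self} gives $N(c-s;x)\le2ke^{\eta s}$. The denominator of $v_j$ is therefore at most $\int_0^\infty2\eta e^{-2\eta s}N(c-s;x)\,ds\le4k$. If $j$ is rejected, the numerator is at least $b(-4\eta\kappa)\ge1/3$. Hence
\begin{equation}\label{eq:vlow}
v_j(x)\ge\frac1{12k}\qquad\text{if $x\in F$ and $j$ is rejected at $x$.}
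\end{equation}

Call $j$ \emph{light} at $x$ if $g_j(x)\le\lambda$, and \emph{marginal} if $\hat c(x)\le x_j<\hat c(x)+\Delta$. Let $Y$ be the number of indices that are both light and marginal. Lemmas~\ref{lem:few} and \ref{lem:many} below bound $\EE[Y1_F]/(\eta\Delta k)$ from above and from below, and give
\[
(1-2\beta)\{\PP(F)-C\eta\Delta/\lambda\}\le(1-3\beta)\PP(F)+CL^C\lambda^{1/4}.
\]
Since $1/\beta\le CL$ and $\epsilon/\lambda=\lambda^{1/4}=\epsilon^{1/5}$, this proves \eqref{eq:goal}.
\end{proof}

Both lemmas use a bound on a Gaussian divergence. Write $\xi=X-m$ and $D_j=\sum_l\Gamma_{jl}\partial_l$. For a smooth map $u:\RR^n\to\RR^n$, let
\[
\delta_u=\sum_j\{\xi_ju_j(X)-D_ju_j(X)\}.
\]
If $u$ and a function $f$ are bounded with bounded gradients, Gaussian integration by parts gives the standard identities \cite[Section 1.3]{Nu06}
\begin{equation}\label{eq:ibp}
\EE[f\delta_u]=\EE[u^\top\Gamma\nabla f],\qquad
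\EE[\delta_u^2]=\EE[u^\top\Gamma u]+\EE\sum_{i,j}D_iu_j\,D_ju_i .
\end{equation}

\begin{lemma}\label{lem:div}
We have $\EE|\delta_v|\le C\eta$ and $\EE|\delta_w|\le C\eta\lambda^{1/4}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:div}]
Suppose $u_j>0$, $\sum_ju_j\le1$, $\|\nabla\log u_j\|_1\le M$ and $u^\top\Gamma u\le a^2\le1$. By the Cauchy-Schwarz inequality, $(\Gamma u)_l\le a$ for all $l$. Also $|D_iu_j|\le Mu_j$ and $|D_ju_i|\le u_i\sum_l\Gamma_{jl}|\partial_l\log u_i|$. Therefore
\[
\sum_{i,j}|D_iu_j\,D_ju_i|\le M\sum_iu_i\sum_l(\Gamma u)_l\,|\partial_l\log u_i|\le M^2a,
\]
and \eqref{eq:ibp} gives $\EE|\delta_u|\le(1+M)\sqrt a$. For $u=v$ take $a=1$. For $u=w$ take $a=\sqrt\lambda$, which is allowed because $w\le v$ implies $w^\top\Gamma w\le\sum_jw_jg_j\le\lambda$.
\end{proof}

\begin{lemma}\label{lem:few}
We have $\EE[Y1_F]\le\eta\Delta k\,\{(1-3\beta)\PP(F)+CL^C\lambda^{1/4}\}$.
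\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Put $\theta=\eta/4$, $s=\theta^{-1}\log(1/\beta)$ and $\lambda'=\lambda e^{4\eta s}$. Note that $e^{\eta s}=\beta^{-4}\le CL^4$. Let
\[
E_j=\{x\in F:\ j\text{ is rejected at }x,\ g_j(x)\le\lambda'\}.
\]
Fix $j$, let $\Gamma_j$ be the $j$th column of $\Gamma$, and condition on $U=X-X_j\Gamma_j$, which is independent of $X_j$. Then $X=x(X_j)$, where $x(y)=U+y\Gamma_j$ is coordinatewise nondecreasing in $y$. Let $y_B=\inf\{y:x(y)\in B\}$. Since $D_j$ is differentiation along this line,
\begin{equation}\label{eq:flux}
\EE\big[1_B\,(\xi_jw_j-D_jw_j)\mid U\big]=w_j(x(y_B))\,\phi(y_B-m_j)\ge0,
\end{equation}
where the right-hand side is read as zero if $y_B$ is infinite.

Let $I$ be the set of $y$ such that $x(y)\in F$ and $j$ is light and marginal at $x(y)$. Because $\hat c(x(y))$ is nonincreasing, $I$ has diameter at most $\Delta$. Take any $y_0\in I$ and let $y_1=\min\{y_B,y_0+s\}$. By monotonicity and \eqref{eq:lip}, $x(y)\in E_j$ for $y_0\le y<y_1$. If $y_1=y_B$, then \eqref{eq:lip} and \eqref{eq:vlow} also give $w_j(x(y_B))\ge e^{-8\eta s}/(24k)$.

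The function $\omega(y)=1-e^{-\theta(y_0+s-y)}$ decreases from $1-\beta$ to $0$ on $[y_0,y_0+s]$, and there
\begin{align*}
-\frac{d}{dy}\{\omega(y)\phi(y-m_j)\}
&=\big[(y-m_j)\omega(y)+\theta\{1-\omega(y)\}\big]\phi(y-m_j)\\
&\le\{(y-m_j)\vee\theta\}\,\phi(y-m_j).
\end{align*}
Integrating from $y_0$ to $y_1$ and using \eqref{eq:flux}, we obtain
\[
(1-\beta)\phi(y_0-m_j)\le\EE\big[(\xi_j\vee\theta)1_{E_j}\mid U\big]
+24ke^{8\eta s}\,\EE\big[1_B(\xi_jw_j-D_jw_j)\mid U\big].
\]
The right-hand side is nonnegative and does not involve $y_0$. Integrate over $y_0\in I$, take expectations and sum over $j$. By Lemma~\ref{lem:div},
\begin{equation}\label{eq:Y}
(1-\beta)\EE[Y1_F]\le\Delta\,\EE\sum_j(\xi_j\vee\theta)1_{E_j}+CL^C\Delta k\lambda^{1/4}.
\end{equation}

It remains to bound the sum. On $F$, the set $S=\{j:X\in E_j\}$ has at most $(1+\kappa)k$ elements, and \eqref{eq:vlow} gives $\sum_{l\in S}\Gamma_{jl}\le12k\lambda'$ for $j\in S$. Hence every subset of $S$ belongs to the nonrandom family
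\[
\mathcal S=\Big\{S'\subset\{1,\dots,n\}:\sum_{j,l\in S'}\Gamma_{jl}\le24k^2\lambda'\Big\}.
\]
Let $M=\max_{S'\in\mathcal S}\sum_{j\in S'}(\xi_j-c)$. This is a maximum of Gaussian variables with variances at most $24k^2\lambda'$, so the Poincar\'e inequality gives $\operatorname{Var}M\le24k^2\lambda'$. Moreover,
\[
\EE M\le n\,\EE(\xi_1-c)_+=qk(\eta-c)\le k(\eta-c)/2 .
\]
Since $\xi_j\vee\theta\le(c\vee\theta)+(\xi_j-c)_+$, it follows that
\[
\EE\sum_j(\xi_j\vee\theta)1_{E_j}\le k\Big\{(1+\kappa)(c\vee\theta)+\frac{\eta-c}2\Big\}\PP(F)+k\sqrt{24\lambda'} .
\]
By \eqref{eq:haz}, the quantity $(c\vee\theta)+(\eta-c)/2$ is at most $\eta-1/(4\eta)$ if $c\ge\theta$, and at most $3\eta/4$ otherwise. In both cases it is at most $(1-5\beta)\eta$. The expression in braces is thus at most $(1-4\beta)\eta$. Substituting in \eqref{eq:Y} and using $(1-4\beta)/(1-\beta)\le1-3\beta$ proves the lemma.
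\end{proof}

\begin{lemma}\label{lem:many}
We have $\PP\big(X\in F,\ Y\le(1-2\beta)\eta\Delta k\big)\le C\eta\Delta/\lambda$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
Let $T_t$ be the flow of the vector field $g=\Gamma v$. For smooth, compactly supported $f$ with values in $[0,1]$, \eqref{eq:ibp} gives
\[
\frac d{dt}\EE f(T_tX)=\EE\big[g^\top\nabla(f\circ T_t)\big]=\EE[f(T_tX)\,\delta_v].
\]
By Lemma~\ref{lem:div}, the total variation distance between $T_tX$ and $X$ is at most $C\eta t$. The flow increases every coordinate and $B$ is increasing, so
\begin{equation}\label{eq:tv}
\PP(X\notin B,\ T_tX\in B)=\PP(T_tX\in B)-\PP(X\in B)\le C\eta t .
\end{equation}

Take $t=2\Delta/\lambda$. Since $\|g\|_\infty\le1$, \eqref{eq:small} and \eqref{eq:lip} show that each $g_j$ stays above half its initial value up to time $t$. Thus every coordinate that is not light at $x$ increases by at least $\Delta$.

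Now let $x\in F$ satisfy $Y\le(1-2\beta)\eta\Delta k$, and put $R=R(x)$ and $y=\hat c(x)+\Delta-\epsilon$. Then
\[
N(y;T_tx-\epsilon\one)\ge R-Y\ge R\{1-(1-2\beta)\eta\Delta\}.
\]
On the other hand, $h(\hat c)(\Delta-\epsilon)\ge(\eta-2\kappa)(1-\beta/2)\Delta\ge(1-\beta)\eta\Delta$. Hence, by \eqref{eq:small},
\[
K(y)\le Re^{-(1-\beta)\eta\Delta}\le R\{1-(1-2\beta)\eta\Delta\}.
\]
It follows from \eqref{eq:self} that $R(T_tx-\epsilon\one)\ge R-Y\ge(1-\kappa)k$. So $T_tx\in B$ while $x\notin B$, and \eqref{eq:tv} completes the proof.
\end{proof}

\section{FDR Control for Approximately Gaussian Statistics}\label{sec:approx}

Let $X\sim N(m,\Gamma)$ be as in Theorem~\ref{thm:stab}, and let $I_0\subset\{j:m_j\le0\}$ be the set of true nulls, with $|I_0|=\pi_0n$. Write $V(x)$ for the number of rejected indices in $I_0$, and $\FDP(x)=V(x)/(R(x)\vee1)$. Benjamini and Yekutieli \cite{BY01} showed that
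\begin{equation}\label{eq:BY}
\EE[\FDP(X)]\le\pi_0q .
\end{equation}
To recall why, let $y_*$ be the infimum of the points at which $j\in I_0$ is rejected along the line $x(y)$ of Lemma~\ref{lem:few}. Beyond $y_*$ we have $R\ge K(y_*)$, so $j$ contributes at most $\Pb(y_*-m_j)/K(y_*)\le q/n$.

Theorem~\ref{thm:stab} lets us carry \eqref{eq:BY} over to statistics that are close to $X$ only in a weak sense. Let $[x]$ denote $x$ with each coordinate truncated to $[-1,c_1+1]$. For a smooth function $f$, let $\|f\|_{(r)}=\sup_x\sum_{j_1,\dots,j_r}|\partial_{j_1}\cdots\partial_{j_r}f(x)|$.

\begin{defn}\label{def:close}
A random vector $W$ is \emph{$\gamma$-close} to $X$ if there is a random vector $W'$ such that
\begin{enumerate}
\item $\PP(\|[W]-[W']\|_\infty>\gamma)\le\gamma$;
\item $|\EE f(W')-\EE f(X)|\le\gamma\max_{1\le r\le3}\|f\|_{(r)}$ for all bounded smooth $f$.
\end{enumerate}
\end{defn}

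\begin{theorem}\label{thm:transfer}
If $W$ is $\gamma$-close to $X$, then $\EE[\FDP(W)]\le\pi_0q+CL^C\gamma^{1/100}$.
\end{theorem}

\begin{proof}
Put $\epsilon=\gamma^{1/10}$. We may assume that $\epsilon\le1/100$ and $I_0\ne\emptyset$. We construct a smooth majorant of the FDP.

Let $S$ be either $I_0$ or $\{1,\dots,n\}$, and let $N_S(y;x)=\#\{j\in S:x_j\ge y\}$. With $\rho=\epsilon/\log(n/\epsilon)$, define
\[
u_{S,y}(x)=\log\sum_{j\in S}b\big((x_j-y)/\rho\big),\qquad y\in\epsilon\mathbb Z\cap[-1,c_1+1].
\]
These functions form a vector $u(x)$ of length $J\le CL/\epsilon$. The first three derivatives of $b$ are bounded in absolute value by $Cb$, so $\|u_{S,y}\|_{(r)}\le C\rho^{-r}$ for $r=1,2,3$. Also,
\begin{equation}\label{eq:soft}
(1-\epsilon)N_S(y+\epsilon;x)\le e^{u_{S,y}(x)}\le N_S(y-\epsilon;x)+\epsilon .
\end{equation}

For $a\in\RR^J$, let $\Psi_0(a)$ be the supremum of $\FDP(z)$ over all pairs $(z,z')$ with $\|[z]-[z']\|_\infty\le\epsilon$ and $\|u(z')-a\|_\infty<\epsilon$, an empty supremum being zero. This function is lower semicontinuous. Convolve it with a smooth product density scaled to have support in $(-\epsilon,\epsilon)^J$, call the result $\Psi$, and set $f=\Psi\circ u$. Then $\FDP(z)\le f(x)$ whenever $\|[z]-[x]\|_\infty\le\epsilon$. By the chain rule, $\|f\|_{(r)}\le C\{J/(\epsilon\rho)\}^3$ for $r=1,2,3$. Definition~\ref{def:close} therefore gives
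\begin{equation}\label{eq:comp}
\EE[\FDP(W)]\le\EE f(X)+CL^C\epsilon\log^3(1/\epsilon).
\end{equation}

We next bound $f(x)$. It is at most the supremum of $\FDP(z)$ over pairs with $\|[z]-[z']\|_\infty\le\epsilon$ and $\|u(z')-u(x)\|_\infty\le2\epsilon$. Fix such a pair with $R(z)>0$. Rounding $y$ to the grid in \eqref{eq:soft}, and using that counts are integers, we get for all $y\in[-\frac12,c_1+\frac12]$
\begin{equation}\label{eq:counts}
N_S(y+4\epsilon;z)\le e^{5\epsilon}N_S(y;x),\qquad N_S(y+4\epsilon;x)\le e^{5\epsilon}N_S(y;z).
\end{equation}
Let $x^\pm=x\pm11\epsilon\one$. By \eqref{eq:haz}, $K(y+7\epsilon)\le e^{-5\epsilon}K(y)$ for $y\ge0$. At $y=\hat c(z)$, \eqref{eq:counts} gives
\[
N(y+7\epsilon;x^+)=N(y-4\epsilon;x)\ge e^{-5\epsilon}R(z)\ge K(y+7\epsilon).
\]
By \eqref{eq:self}, all these indices are rejected at $x^+$. Hence $R(x^+)>0$ and, by \eqref{eq:counts} with $S=I_0$, $V(x^+)\ge e^{-5\epsilon}V(z)$. Similarly, if $R(x^-)>0$ and $y=\hat c(x^-)$, then $N(y+7\epsilon;z)\ge e^{-5\epsilon}R(x^-)\ge K(y+7\epsilon)$, so that $R(z)\ge e^{-5\epsilon}R(x^-)$.

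Finally, $V(x^+)\le V(x^-)+R(x^+)-R(x^-)$. Treating the cases $R(x^-)>R(x^+)/2$ and $R(x^-)\le R(x^+)/2$ separately, we conclude that
\[
f(x)\le e^{10\epsilon}\left\{\FDP(x^-)+2\,\frac{R(x^+)-R(x^-)}{R(x^+)\vee1}\right\}.
\]
Apply \eqref{eq:BY} to $X-11\epsilon\one$ and Theorem~\ref{thm:stab} to $X+11\epsilon\one$. This gives $\EE f(X)\le\pi_0q+CL^C\epsilon^{1/10}$, and the result follows from \eqref{eq:comp}.
\end{proof}

As a first consequence, consider evidence summed over $d$ independent sources. Within a source, the scores need not be Gaussian or positively regression dependent. From now on, $\ell=\log(end/q)$.

\begin{corollary}\label{cor:sum}
Let $Y_1,\dots,Y_d$ be independent random vectors in $\RR^n$ with $\EE\exp(a|Y_{ki}-\EE Y_{ki}|)\le2$ for some $a>0$ and all $k,i$. Suppose that $W=d^{-1/2}\sum_kY_k$ has unit variances and nonnegative covariances. For the hypotheses $\EE W_i\le0$, the BH procedure with $p$-values $\Pb(W_i)$ satisfies
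\[
\FDR\le\pi_0q+C\ell^Cd^{-1/200},
\]
where $C$ depends only on $a$.
\end{corollary}

\begin{proof}
Following Lindeberg, replace the $Y_k$ one at a time by Gaussian vectors with the same means and covariances. The centered vectors of both kinds satisfy $\EE\|\cdot\|_\infty^3\le C\ell^3$. By Taylor's theorem, each replacement changes $\EE f(W)$ by at most $C\ell^3d^{-3/2}\|f\|_{(3)}$. Thus $W$ is $C\ell^3d^{-1/2}$-close to $N(\EE W,\operatorname{Cov}W)$, and Theorem~\ref{thm:transfer} applies.
\end{proof}

\section{FDR Control for Dependent Multivariate $z$-Values}\label{sec:multi}

Let $Z_i=\mu_i+\zeta_i\in\RR^{d_i}$, where $(\zeta_1,\dots,\zeta_n)$ is jointly Gaussian and $\zeta_i\sim N(0,I_{d_i})$. A known covariance within each $Z_i$ reduces to this form by whitening. The cross-covariances $\Sigma_{ij}=\EE[\zeta_i\zeta_j^\top]$ are unknown and unrestricted. In particular, their entries may have either sign, and the joint law may be singular. The $i$th null hypothesis is $\mu_i=0$.

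\begin{defn}\label{def:test}
Let $\psi$ be an even function such that, for some $a>0$, $\psi(z)-az^2$ is convex and the right derivative satisfies $|\psi'(z)-\psi'(z')|\le a^{-1}(1+|z-z'|)$. A \emph{combination test of effective dimension at least $d$} rejects for large values of
\[
T_i=\sum_{k=1}^{d_i}\alpha_{ik}\psi(Z_{ik}),\qquad\text{where }\ \sum_k\alpha_{ik}^2=1,\quad0\le\alpha_{ik}\le d^{-1/2}.
\]
The weights are nonrandom, and the $p$-value $p_i$ is computed from the exact null distribution of $T_i$.
\end{defn}

With equal weights, $\psi(z)=z^2$ gives the $\chi^2$ test. The choice $\psi(z)=-\log\{2\Pb(|z|)\}$ gives Fisher's test, and it qualifies by \eqref{eq:haz}. After a rotation, the definition also covers every quadratic statistic $Z_i^\top A_iZ_i$ with $A_i\succeq0$ and $\operatorname{tr}(A_i^2)\ge d\|A_i\|_{\rm op}^2>0$. When the non-null means have a rotation invariant distribution, the likelihood ratio increases with $\|z\|$, so the oracle regions of \cite{AES16} are those of the $\chi^2$ test.

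\begin{theorem}\label{thm:main}
For combination tests of effective dimension at least $d$, the BH procedure at any level $q\le1/2$ satisfies
\[
\FDR\le\pi_0q+C\ell^Cd^{-1/400}
\]
for all means $\mu_i$ and all cross-covariances $\Sigma_{ij}$. The constant $C$ depends only on $\psi$.
\end{theorem}

\begin{proof}
Constants in this proof may depend on $\psi$. We may assume $d\ge C_0\ell^4$ for a large $C_0$. Let $\zeta$ be a standard normal variable, let $\nu$ and $\sigma^2$ be the mean and variance of $\psi(\zeta)$, and put
\[
W_i=\Pb^{-1}(p_i),\qquad T_i^*=\sigma^{-1}\sum_k\alpha_{ik}\{\psi(Z_{ik})-\nu\},\qquad m_i=\EE T_i^* .
\]
For true nulls, $m_i=0$. By Theorem~\ref{thm:transfer}, it suffices to show that $W$ is $C\ell d^{-1/4}$-close to $N(m,\Gamma)$ for a correlation matrix $\Gamma$ with nonnegative entries.

Let $\rho=d^{-1/4}$ and $\tilde\psi(z)=\EE\psi(z+\rho\zeta)$. This function is even and smooth, and Definition~\ref{def:test} gives
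\[
|\tilde\psi-\psi|\le C\rho,\qquad|\tilde\psi'(z)|\le C(1+|z|),\qquad|\tilde\psi''|\le C/\rho .
\]
Its standard deviation $\tilde\sigma$ under the normal law satisfies $|\tilde\sigma-\sigma|\le C\rho$. Define
\[
S_i=\tilde\sigma^{-1}\sum_k\alpha_{ik}\{\tilde\psi(\zeta_{ik})-\EE\tilde\psi(\zeta)\},\qquad\Gamma=\operatorname{Cov}S,\qquad W'=m+S .
\]
Then $\Gamma_{ii}=1$. The Hermite expansion of $\tilde\psi$ has only even terms, so the covariance of $\tilde\psi(\zeta_{ik})$ and $\tilde\psi(\zeta_{jl})$ is a series in even powers of their correlation with nonnegative coefficients. Hence $\Gamma_{ij}\ge0$. We now check the two conditions of Definition~\ref{def:close}.

\begin{enumerate}
\item The function $\mu\mapsto\EE\psi(\mu+\zeta)-a\mu^2$ is even and convex, hence minimal at zero. It follows that $m_i\ge(a/\sigma)\sum_k\alpha_{ik}\mu_{ik}^2$, and so $\sum_k\alpha_{ik}^2\mu_{ik}^2\le C\rho^2m_i$.

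After centering, $\psi(\mu+\zeta)-\psi(\zeta)$ is sub-Gaussian with parameter $C|\mu|$. Indeed, it is bounded by $C|\mu|(1+|\zeta|)$ if $|\mu|\le1$, and it is $C|\mu|$-Lipschitz in $\zeta$ otherwise. Apply Hoeffding's inequality to these terms and to the bounded terms $(\psi-\tilde\psi)(\zeta_{ik})$, and Bernstein's inequality to $S_i$. With probability at least $1-1/d$, for all $i$,
\[
|S_i|\le C\sqrt\ell,\qquad|T_i^*-W_i'|\le C\rho\sqrt\ell\,(1+\sqrt{m_i}).
\]
If $m_i$ exceeds a large multiple of $\sqrt\ell$, both $T_i^*$ and $W'_i$ exceed $c_1+1$. For the other indices the last bound is at most $C\rho\ell$. Thus $\|[T^*]-[W']\|_\infty\le C\rho\ell$ on this event.

Under the null, the $r$th cumulant of $T_i^*$ is at most $r!\,(C/\sqrt d)^{r-2}$ in absolute value for $r\ge3$. Cram\'er's theorem under this cumulant condition \cite[Lemma 2.3]{SS91} states that the null survival function equals $\Pb(y)\{1+O((1+|y|^3)/\sqrt d)\}$, uniformly for $-2\le y\le d^{1/6}$. Hence $|W_i-T_i^*|\le C\ell^{3/2}/\sqrt d$ whenever $T_i^*\in[-2,c_1+2]$. As $W_i$ is a nondecreasing function of $T_i^*$, the same bound holds for $\|[W]-[T^*]\|_\infty$. This proves the first condition.

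\item We use a Stein kernel, as in \cite{NP12,K19}. Write $\zeta_i=A_iG$, where $G$ is a standard Gaussian vector and $A_iA_i^\top=I$, and regard $S_i$ as a function of $G$. Let $G'$ be an independent copy, let $G_t=tG+\sqrt{1-t^2}\,G'$, and put
\[
\tau_{ij}=\int_0^1\langle\nabla S_i(G),\nabla S_j(G_t)\rangle\,dt .
\]
The Gaussian covariance identity gives $\EE[S_jf(S)]=\sum_i\EE[\tau_{ij}\partial_if(S)]$, and in particular $\EE\tau_{ij}=\Gamma_{ij}$. Let $\xi\sim N(0,\Gamma)$ be independent of $(G,G')$, and let $X^t=m+\sqrt t\,S+\sqrt{1-t}\,\xi$. Then
\[
\Big|\frac d{dt}\EE f(X^t)\Big|=\frac12\Big|\sum_{i,j}\EE\big[(\tau_{ij}-\Gamma_{ij})\,\partial_i\partial_jf(X^t)\big]\Big|
\le\frac12\|f\|_{(2)}\,\EE\max_{i,j}|\tau_{ij}-\Gamma_{ij}| .
\]
The Hessian of $S_i$ has operator norm at most $C/(\rho\sqrt d)=C\rho$, and $\|\nabla S_i\|_2$ has $L^p$ norm at most $C\sqrt p$ for $p\ge2$. So the gradient of $\tau_{ij}$ with respect to $(G,G')$ has $L^p$ norm at most $C\rho\sqrt p$. Pisier's inequality $\|U-\EE U\|_{L^p}\le C\sqrt p\,\|\nabla U\|_{L^p}$ for functions of a standard Gaussian vector \cite{P86} now gives $\|\tau_{ij}-\Gamma_{ij}\|_{L^p}\le C\rho p$. Taking $p=2\ell$, we obtain $\EE\max_{i,j}|\tau_{ij}-\Gamma_{ij}|\le C\rho\ell$. Integrating over $t$ proves the second condition.\qedhere
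\end{enumerate}
\end{proof}

\subsection{The Dimension Must Grow with the Number of Hypotheses}\label{sec:lower}

It is natural to ask whether $d\to\infty$ alone is enough. It is not. The following example adapts Lei's univariate construction \cite{L26}, in which a weak common factor affects the nulls only far in the tail.

\begin{theorem}\label{thm:lower}
Fix $q\le0.1$, and let $d\to\infty$ with $d=o(\log n)$. There are jointly Gaussian vectors $Z_i\sim N(\mu_i,I_d)$ for which the BH procedure with $\chi^2$ $p$-values satisfies $\liminf\FDR\ge1.06\,q$.
\end{theorem}

\begin{proof}
Let $Q(r)=\PP(\chi_d\ge r)$. Choose radii with $\sqrt d\ll r_2\ll r_1\ll\sqrt{\log n}$, and put $k_s=\lceil nQ(r_s)/q\rceil$ for $s=1,2$. The hazard of $\chi_d$ at $r\gg\sqrt d$ is $(1+o(1))r$, and $1\ll k_1\ll k_2\ll n$.

Let $G$ be a standard normal variable and $a=\sqrt d/r_1$. There are three groups of hypotheses, and all noise not specified below is independent.
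\begin{itemize}
\item The first group has $k_1$ non-nulls, with means so large that all their $p$-values are below $q/n$ with probability tending to one.
\item The second has $k_2$ identical non-nulls, with first coordinate $(r_2^2-d)^{1/2}+1-G$ and other coordinates standard normal.
\item The remaining hypotheses are null, with first coordinates $aG+\sqrt{1-a^2}\,\varepsilon_i$, where $\varepsilon_i\sim N(0,1)$.
\end{itemize}
Condition on $G=x$. The vectors in the second group have norm $r_2+1-x+o_P(1)$. Their common $p$-value, divided by $Q(r_2)$, therefore tends in probability to $0$ if $x<1$ and to $\infty$ if $x>1$.

Let $t=Q(r)$ be within a constant factor of $Q(r_s)$, so that $r/r_s\to1$. For a null index $i$, Bayes' formula gives
\[
\frac{\PP(p_i\le t\mid G=x)}t=\frac{1}{\phi(x)\sqrt{1-a^2}}\;\EE\left[\phi\Big(\frac{x-aZ_{i1}}{\sqrt{1-a^2}}\Big)\,\Big|\,\|Z_i\|\ge r\right].
\]
Given $\|Z_i\|\ge r$, we have $\|Z_i\|/r\to1$ in probability, while $\sqrt d\,Z_{i1}/\|Z_i\|$ is asymptotically standard normal. So $aZ_{i1}$ converges in law to $N(0,1)$ if $s=1$, and to $0$ if $s=2$. The ratio above thus tends to $M_s(x)$, where
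\[
M_1(x)=e^{x^2/4}/\sqrt2,\qquad M_2(x)=1 .
\]
The nulls are independent given $G$, so $(M_s(x)+o_P(1))nt$ of their $p$-values are at most $t$.

Take $(s,k)=(2,k_1+k_2)$ if $x<1$, and $(s,k)=(1,k_1)$ if $x>1$. Fix $0<\vartheta<\min\{1,qM_s(x)\}$ and let $t=qk/\{n(1-\vartheta)\}$. With probability tending to one, at least $k+\vartheta k/(1-\vartheta)=nt/q$ of the $p$-values are at most $t$, and hence $R\ge k/(1-\vartheta)$. This gives $\FDP\ge\vartheta$, unless $x>1$ and the second group is rejected. In that case $R/k_2\to\infty$, so the FDP tends to one.

Now $M_1\phi$ is the $N(0,2)$ density, and $qM_1\le1$ on $[1,3]$. By Fatou's lemma,
\[
\liminf\FDR\ge q\big\{1-\Pb(1)+\Pb(1/\sqrt2)-\Pb(3/\sqrt2)\big\}>1.06\,q .\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:disc}

For $\chi^2$ and Fisher tests, Theorem~\ref{thm:main} answers the question of \cite{AES16} about dependence among multivariate hypotheses in high dimensions. When the dimension exceeds a power of $\log n$, no Gaussian dependence can inflate the FDR by more than a vanishing amount. The logarithmic correction of \cite{BY01} can then be replaced by a factor $1+o(1)$, without estimating any cross-covariance. Theorems~\ref{thm:stab} and \ref{thm:transfer} are not tied to this model. They give FDR control at a prescribed level for any statistics that are close, in the sense of Definition~\ref{def:close}, to a nonnegatively correlated Gaussian vector.

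Our bounds hold for finite $n$ and $d$, but their exponents are far too weak to be useful at the dimensions of current studies. The true rate in $d$ is unknown. So is the critical dimension for $\chi^2$ tests, which Theorems~\ref{thm:main} and \ref{thm:lower} place between $\log n$ and a fixed power of $\log n$. We have also treated only the usual step-up procedure, with nested regions fixed in advance and a known covariance within each hypothesis. Whether regions learned from the data, as proposed in \cite{AES16}, can be made equally robust to dependence remains open.

\begin{thebibliography}{99}
\bibitem{AES16} K. Alishahi, A. R. Ehyaei and A. Shojaie. A generalized Benjamini-Hochberg procedure for multivariate hypothesis testing. arXiv:1606.02386, 2016.
\bibitem{B10} Y. Benjamini. Discovering the false discovery rate. \emph{J. R. Stat. Soc. B}, 72:405--416, 2010.
\bibitem{BH95} Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B}, 57:289--300, 1995.
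\bibitem{BY01} Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.}, 29:1165--1188, 2001.
\bibitem{CCK13} V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.}, 41:2786--2819, 2013.
\bibitem{CCK15} V. Chernozhukov, D. Chetverikov and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields}, 162:47--70, 2015.
\bibitem{D26} E. Dobriban. The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208, 2026.
\bibitem{FL22} W. Fithian and L. Lei. Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.}, 50:3091--3118, 2022.
\bibitem{KO21} D. M. Kluger and A. B. Owen. A central limit theorem for the Benjamini-Hochberg false discovery proportion under a factor model. arXiv:2104.08687, 2021.
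\bibitem{K19} Y. Koike. Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. \emph{Ann. Statist.}, 47:1663--1687, 2019.
\bibitem{L26} L. Lei. How much can Gaussian dependence inflate the Benjamini-Hochberg procedure's FDR? arXiv:2607.14812, 2026.
\bibitem{BONuS} Z. Li, C.-Y. Yang, L. Lei, N. Ho and W. Fithian. BONuS: multiple multivariate testing with a data-adaptive test statistic. arXiv:2106.15743.
\bibitem{Ada24} A. Marandon, L. Lei, D. Mary and E. Roquain. Adaptive novelty detection with false discovery rate guarantee. \emph{Ann. Statist.}, 52:157--183, 2024.
\bibitem{N03} F. Nazarov. On the maximal perimeter of a convex set in $\RR^n$ with respect to a Gaussian measure. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1807. Springer, 2003.
\bibitem{NP12} I. Nourdin and G. Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.
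\bibitem{Nu06} D. Nualart. \emph{The Malliavin Calculus and Related Topics}, 2nd edition. Springer, 2006.
\bibitem{P86} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206. Springer, 1986.
\bibitem{S53} M. R. Sampford. Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.}, 24:130--132, 1953.
\bibitem{SZ25} S. K. Sarkar and S. Zhang. Shifted BH methods for controlling false discovery rate in multiple testing of the means of correlated normals against two-sided alternatives. \emph{J. Statist. Plann. Inference}, 236:106238, 2025.
\bibitem{SS91} L. Saulis and V. A. Statulevi\v{c}ius. \emph{Limit Theorems for Large Deviations}. Kluwer, 1991.
\bibitem{STS04} J. D. Storey, J. E. Taylor and D. Siegmund. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. R. Stat. Soc. B}, 66:187--205, 2004.
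\bibitem{W26} Z. Wei. Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273, 2026.
\end{thebibliography}

\end{document}
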